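# How many modes are non-Gaussian? Testing the symplectic rank of bosonic states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic state is *t-compressible* if some Gaussian unitary puts all but $t$ of its modes in the vacuum. For a pure state, the least such $t$ is its symplectic rank. We prove that $t$-compressibility can be tested with $\widetilde O((t+1)^8/\varepsilon^2)$ copies, independently of the number of modes. The input may be mixed, and no energy or moment bound is assumed. The test measures the Young diagram of the rotations between the copies and accepts if it has at most $t$ rows. It has perfect completeness, and every test with this property needs $\Omega(t^2/\varepsilon^2)$ copies. Earlier guarantees that are free of both mode number and energy cover only $t=0$.

## I. Introduction

Many non-Gaussian states are non-Gaussian in only a few modes, once the modes are chosen correctly. For example, a circuit of Gaussian unitaries and $t$ cubic phase gates, applied to the vacuum, prepares a state of the form $U(|\phi\rangle\otimes|0\rangle^{\otimes(n-t)})$ with $U$ Gaussian [5, 6]. The least such $t$ is the *symplectic rank*. It is monotone under Gaussian operations, bounds non-Gaussian gate counts from below, and governs the cost of tomography and classical simulation [6].

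Girardi et al. [1] studied the rank-zero question, whether a state is Gaussian. They proposed testing invariance under rotations between copies, and conjectured that a constant number of copies suffices. Constant-copy tests have since been established [2–4].

This work treats the whole hierarchy: *can the number of non-Gaussian modes be tested at a cost that depends only on that number?*

For $t\ge1$, the available tools are fidelity witnesses, which need a known target state, and covariance estimation, whose cost grows with the number of modes and with a moment bound [5, 6]. The covariance-based fermionic test of [7] also uses a number of copies polynomial in the system size. The bosonic problem has a further difficulty. The state $\phi$ ranges over an infinite-dimensional space, so the class cannot be learned from any fixed number of copies, even for $t=1$.

### A. Summary of results

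**Symmetry:** The symplectic rank is read off from the representations of the rotation group that occur in several copies of the state. This characterization is exact with $2t+3$ copies.

**Robustness:** Our main result is that the resulting test needs only $\mathrm{poly}(t)/\varepsilon^2$ copies, up to logarithms, for every input state.

**Lower bound:** Under perfect completeness, both the polynomial dependence on $t$ and the factor $\varepsilon^{-2}$ are necessary.

Section II defines the problem, and Sections III and IV state the results. The proofs are in the appendices.

## II. Preliminaries

Let $\mathcal H_n=L^2(\mathbb R^n)$, fix $0\le t<n$, and put $T=t+1$. For a Gaussian unitary $U$, which may include a displacement, define
$$\Pi_U=U\big(\mathbb 1_t\otimes|0\rangle\langle0|^{\otimes(n-t)}\big)U^\dagger,\qquad F_t(\rho)=\sup_U\operatorname{Tr}[\rho\,\Pi_U].$$
The state $\rho$ is *t-compressible* if $\operatorname{Tr}[\rho\Pi_U]=1$ for some $U$. For pure states, $F_t$ is the symplectic fidelity of [6].

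**Problem 1.** Given copies of $\rho$, decide with failure probability at most $\delta$ between

- $(H_A)$: $\rho$ is $t$-compressible;
- $(H_B)$: $F_t(\rho)\le1-\varepsilon^2$.

By gentle measurement, $(H_B)$ includes every state at trace distance at least $\varepsilon$ from all $t$-compressible states. A test has *perfect completeness* if it always accepts under $(H_A)$.

## III. Testing the symplectic rank

### A. Testing by symmetry

A matrix $o\in O(N)$ acts on $\mathcal H_n^{\otimes N}=L^2(\mathbb R^{n\times N})$ by $(U_of)(x)=f(xo)$. The matrices that fix $(1,\dots,1)$ form a group $O(N-1)$, whose action commutes with $U^{\otimes N}$ for every Gaussian unitary $U$ [1]. Its irreducible representations are labelled by Young diagrams, which we call *shapes*.

> **Row test.** Measure the $O(N-1)$ shape $\lambda$ of $\rho^{\otimes N}$. Accept if $\lambda$ has at most $t$ rows.

Write $p_t(N)$ for the acceptance probability. For $t=0$ this is the stochastic rotation test of [1]. In general it is the analogue, under Howe duality, of the Schur–Weyl rank test [8].

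**Theorem 2** (see Appendix B). *For every state and every $N$, $p_t(N)\ge F_t(\rho)^N$. Moreover, $p_t(2t+3)=1$ if and only if $\rho$ is $t$-compressible.*

**Theorem 3** (see Appendix C). *There is a universal constant $C$ with the following property. Let $\rho$ be any state on any number of modes with $F_t(\rho)\le1-\varepsilon^2$. If $N\ge CT^8\varepsilon^{-2}\log^2(2T/\varepsilon)$, then*
$$p_t(N)\le e^{-\varepsilon^2N/2}.$$
*Hence the row test solves Problem 1 with perfect completeness using*
$$N=O\!\left(\frac{T^8\log^2(2T/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$
*copies.*

The test also tolerates small errors: by Theorem 2, it accepts with probability at least $1-\delta$ whenever $F_t(\rho)\ge1-\delta/N$. For $t=0$ and pure inputs, the bounds of [2–4] avoid our factor $\log^2(1/\varepsilon)$.

### B. Idea of the proof

A de Finetti argument shows that $p_t(K)$ eventually decays at the rate set by $F_t$. It does not say when this happens. We show that the decay starts early by proving that $p_t$ is almost log-convex.

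The starting point is to apply two overlapping tests to a tensor power, as in [2, 4]. The obstruction to log-convexity is a rejected collection of copies that becomes accepted when either of two different copies is removed.

For $t\ge1$ this does occur. The test in effect fits linear relations among the quadratures, and one energetic copy can determine the fit. Such a copy resembles a point of high *leverage* in linear regression [13].

We define leverage as an observable and show that few copies can have high leverage. We then filter those copies out inside the Cauchy–Schwarz inequality. The cost of the filter telescopes in $K$, which removes all dependence on energy.

## IV. Lower bound

**Theorem 4** (see Appendix D). *Let $n\ge6(t+2)$ and $\varepsilon^2\le1/2$. There is a state satisfying $(H_B)$ that every perfectly complete $N$-copy test rejects with probability at most $(2e^2N\varepsilon^2/T^2)^T$. Such tests therefore need $N=\Omega(T^2/\varepsilon^2)$ for $\delta=1/3$.*

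In particular, repeating a perfectly complete test of fixed size takes $\Omega(\varepsilon^{-2t-2})$ rounds on this state. The strategy that is optimal for $t=0$ thus cannot yield Theorem 3.

## V. Conclusion and future directions

Every level of the symplectic rank hierarchy is testable at a cost independent of system size and energy. The optimal exponent of $t$ for perfectly complete tests lies between 2 and 8, and we have not determined it. Our bounds concern copies only. It remains open whether the collective measurement can be replaced by interferometry and photon counting.

## Appendix A: Shapes and transition probabilities

For $S\subseteq[K]$, let $W_S$ be the space of real zero-sum vectors supported on $S$. Its dimension is $d=|S|-1$. The group $O_S=O(W_S)$ acts on the copies in $S$, and $\lambda^S$ denotes the corresponding shape observable. Shapes of nested sets commute. We write $\mathbf 1[\cdot]$ for spectral projections.

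The subgroup $O_{S\setminus b}$ is the stabilizer of the unit vector $v_b\propto e_b-\mathbf 1_S/|S|$. These vectors satisfy
$$\sum_{b\in S}v_bv_b^{\mathsf T}=\frac{|S|}{d}\,\mathbb 1_{W_S}.\tag{A1}$$

The irreducible representations $V_\lambda$ of $O(d)$ correspond to shapes with at most $d$ boxes in their first two columns. We use three standard facts [9, 10], in which only such shapes are counted.

- **(R1)** Restricted to $O(d-1)$, $V_\lambda$ is the multiplicity-free sum of the $V_\mu$ with $\mu\prec\lambda$, meaning $\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$.
- **(R2)** $V_\lambda\otimes\mathbb C^d$ is the multiplicity-free sum of the $V_{\lambda\pm e_i}$.
- **(R3)** Polynomials in $t$ vectors of $\mathbb C^d$ contain only shapes with at most $t$ rows.

Let $L_{pq}$ be the standard antisymmetric generators, and put $J=-\sum_{p<q}L_{pq}\otimes L_{pq}$ on $V_\lambda\otimes\mathbb C^d$. The Casimir eigenvalue on $V_\lambda$ is $\sum_i\lambda_i(\lambda_i+d-2i)$. Hence $J$ equals $\lambda_i-i+1$ on $V_{\lambda+e_i}$ and $-(\lambda_i+d-1-i)$ on $V_{\lambda-e_i}$.

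Let $v$ be a unit vector fixed by $O(d-1)$, and let $\xi\in V_\mu\subseteq V_\lambda$ be a unit vector. Denote by $\pi(\lambda\to\lambda'|\mu)$ the squared norm of the $V_{\lambda'}$ component of $\xi\otimes v$. These probabilities are the residues of
$$G(z)=\langle\xi\otimes v|(z+J)^{-1}|\xi\otimes v\rangle .$$
The next formula belongs to the theory of characteristic identities [11].

**Lemma 5.** *If $\lambda$ has at most $r$ rows and $d\ge2r+4$, then*
$$G(z)=\frac1{z-r}\prod_{i\le r}\frac{z+\mu_i-i}{z+\lambda_i-i+1}\cdot\frac{\mu_i+d-1-i-z}{\lambda_i+d-1-i-z}.$$

*Proof.* Work on the multiplicity space of $V_\mu$ in $(V_\lambda\otimes v)\oplus(V_\lambda\otimes v^\perp)$. The first summand contributes one dimension. The compression of $J$ to the second is the analogous operator $J'$ for $O(d-1)$. By Cramer's rule, $G(z)=\det(z+J')/\det(z+J)$.

The eigenvalues of $J$ are indexed by the shapes $\lambda\pm e_i\succ\mu$. Those of $J'$ are indexed by the shapes $\mu\mp e_i\prec\lambda$. This gives the displayed factors, except that some shapes may fail to interlace.

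The shapes $\lambda+e_{i+1}$ and $\mu-e_i$ both fail exactly when $\lambda_{i+1}=\mu_i$. The shapes $\lambda-e_i$ and $\mu+e_i$ both fail exactly when $\lambda_i=\mu_i$. In each case the two superfluous factors cancel. ∎

**Lemma 6** (sum rules). *Write $\lambda=\lambda^S$ and $\mu^b=\lambda^{S\setminus b}$. The following hold as operator relations on $V_\lambda$.*

*(i) If $\lambda-e_i$ is a shape, then $\sum_{b}\pi(\lambda-e_i\to\lambda|\mu^b)=|S|/d$. Here a term is zero unless $\mu^b\prec\lambda-e_i$.*

*(ii) If $\lambda$ has exactly $s$ rows and $d\ge 2s+4$, then $\sum_b(1-u(\lambda,\mu^b))\le4s$, where*
$$u(\lambda,\mu)=\prod_{i\le s}\frac{(\mu_i+s-i)(\mu_i+d-1-i-s)}{(\lambda_i+s-i)(\lambda_i+d-1-i-s)}\in[0,1].$$

*Proof.* For (i), embed $V_\lambda$ in $V_{\lambda-e_i}\otimes\mathbb C^d$ and compress (A1) to it.

For (ii), Lemma 5 gives
$$\pi(\lambda\to\lambda+e_{s+1}|\mu)=u(\lambda,\mu)\prod_{i\le s}\frac{\lambda_i+s-i}{\lambda_i+s-i+1}.$$
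By (A1) and Schur's lemma, the sum of the left side over $b$ is $|S|/d$ times
$$\frac{\dim V_{\lambda+e_{s+1}}}{\dim V_\lambda}=(d-2s)\prod_{i\le s}\frac{(\lambda_i+s-i)(\lambda_i+d-i-s)}{(\lambda_i+s-i+1)(\lambda_i+d-i-s-1)},$$
where we used Weyl's dimension formula. Thus $\sum_bu(\lambda,\mu^b)\ge|S|(1-2s/d)\ge|S|-4s$. ∎

**Lemma 7** (short rows). *For $s\ge1$ and an integer $1\le\Lambda\le K/2$,*
$$\Pr\big[\lambda^{[K]}_{s+1}=0,\ \lambda^{[K]}_s\le\Lambda\big]\le K^\Lambda p_{s-1}(K-\Lambda).$$

*Proof.* Let $m\ge1$. On the subspace where $\lambda_{s+1}=0$ and $\lambda_s\le m$, we have $\mathbb 1\le\sum_b\mathbf 1[\mu^b_s\le m-1]$. This is trivial if $\lambda_s=0$, and follows from Lemma 6(i) otherwise. By permutation symmetry, the probability for $(K,m)$ is at most $K$ times that for $(K-1,m-1)$. Iterate from $m=\Lambda$. ∎

## Appendix B: Exact and asymptotic characterizations

**Proof of Theorem 2.** By (R3), the test accepts the entire range of $\Pi_{\mathbb 1}^{\otimes N}$. Since it commutes with $U^{\otimes N}$, it accepts the range of every $\Pi_U^{\otimes N}$. This gives $p_t(N)\ge F_t^N$, and in particular perfect completeness.

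Conversely, let $m=2t+3$ and suppose $p_t(m)=1$. In the Bargmann representation, vectors of $\mathcal H_n$ are entire functions on $\mathbb C^n$. The rotations between copies have generators $L_{ab}=z_a\cdot\partial_b-z_b\cdot\partial_a$. The operator
$$\mathrm{Pf}=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,L_{\sigma(1)\sigma(2)}\cdots L_{\sigma(m-2)\sigma(m-1)}$$
is a multiple of the Pfaffian element of $\mathfrak{so}(W_{[m]})=\mathfrak{so}(2t+2)$. It commutes with $SO(2t+2)$ and changes sign under reflections. Shapes with at most $t$ rows stay irreducible under $SO(2t+2)$, so $\mathrm{Pf}$ vanishes on them. Applying this degree by degree, $\mathrm{Pf}$ annihilates $\prod_af_a(z_a)$ for all $f_a$ in the support of $\rho$.

To each such $f$ and each $z$ with $f(z)\ne0$, associate the point $r=(z,\nabla f(z)/f(z))\in\mathbb C^{2n}$. Let $\omega((z,y),(z',y'))=z\cdot y'-z'\cdot y$. The factors in each term of $\mathrm{Pf}$ act on disjoint variables, so any $m$ of these points satisfy
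$$\sum_\sigma\operatorname{sgn}(\sigma)\,\omega(r_{\sigma(1)},r_{\sigma(2)})\cdots\omega(r_{\sigma(m-2)},r_{\sigma(m-1)})=0 .$$
This sum is translation invariant. It is therefore a nonzero multiple of the Pfaffian of $[\omega(r_a-r_m,r_b-r_m)]_{a,b<m}$. Fix one of the points, $r_0$, and let $D$ be the span of all differences $r-r_0$. It follows that $\omega|_D$ has rank at most $2t$.

The space $D$ contains a tangent space to the graph of $\nabla\log f$, which is Lagrangian. Hence its symplectic complement satisfies $D^\omega\subseteq D$, and $\dim D-\dim D^\omega\le2t$. So $\dim D^\omega\ge n-t$.

For $c=(c_1,c_2)\in D^\omega$, the operator
$$A_c=c_1\cdot a-c_2\cdot a^\dagger-\omega(c,r_0)$$
annihilates the support of $\rho$, in the sense of distributions. These operators commute because $D^\omega$ is isotropic.

For $c\neq0$, the scalar $[A_c,A_c^\dagger]$ must be positive. Otherwise a Gaussian unitary would turn $A_c$ into a multiple of a creation operator, or into multiplication by a nonconstant affine function of position. Neither has a nonzero null vector in $L^2$.

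We can therefore choose $n-t$ of the $A_c$ satisfying the canonical commutation relations. By Witt's extension theorem, a Gaussian unitary maps them to $a_{t+1},\dots,a_n$. Thus $\rho$ is $t$-compressible. ∎

From now on, $\psi$ is a purification of $\rho$. Rotations act trivially on the purifying systems, while permutations of the copies include them.

**Proposition 8.** $\limsup_{K\to\infty}p_t(K)/p_t(K-1)\le F_t(\rho)$.

*Proof.* We use the weak quantum de Finetti theorem [12, Theorem 2.2]. It concerns a sequence of states on symmetric powers of a separable Hilbert space, with particle number tending to infinity. If their $j$-body marginals converge weak-* for every $j$, then the limits are $\int|\phi\rangle\langle\phi|^{\otimes j}\,d\nu(\phi)$ for one probability measure $\nu$ on the unit ball.

Let $\Phi_K$ be the normalized projection of $\psi^{\otimes K}$ onto the accepted subspace. It is permutation symmetric. The expectation of $|\psi\rangle\langle\psi|$ in its one-body marginal is at least
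$$|\langle\psi\otimes\Phi_{K-1}|\Phi_K\rangle|^2=p_t(K)/p_t(K-1).$$
Pass to a subsequence that attains the limsup and along which all marginals converge. The limsup is then at most $\int|\langle\psi|\phi\rangle|^2d\nu$.

By (R1), the $(2t+3)$-body marginals are supported on the accepted subspace, and so is their limit. By Theorem 2, almost every $\phi$ lies in the range of some $\Pi_U\otimes\mathbb 1$. Such a vector satisfies $|\langle\psi|\phi\rangle|^2\le F_t(\rho)$. ∎

## Appendix C: Analysis of the row test

In Sections 1–3 of this appendix, fix $s\le t$, an integer $K_0$, and $0<\theta\le\theta_0/T$. Set
$$\eta=100\theta^2,\qquad\tau=\lceil C_1\eta^{-2}\log K_0\rceil,\qquad\Lambda=\lceil C_2T\tau/\eta\rceil,\qquad M=32T/\theta .$$
Here $\theta_0$ is a small universal constant, and $C_1,C_2$ are large ones. Assume $K_0\ge10\Lambda$. We consider $K_0<K\le2K_0$ and sets $S$ with $K_0\le|S|\le2K_0$. All implied constants are universal.

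Call a shape $\mu$ *long* if $\mu_{s+1}=0$ and $\mu_i\ge\Lambda$ for all $i\le s$.

### 1. Leverage

On the subspace where $\lambda=\lambda^S$ has at most $s+1$ rows, define
$$Z=\mathbb 1-\tau(\tau+s+J)^{-1},\qquad h_b^S=\langle v_b|Z|v_b\rangle=1-\tau G(\tau+s).$$
We call $h_b^S$ the *leverage* of copy $b$ in $S$. It is a function of $\lambda$ and $\mu=\lambda^{S\setminus b}$.

The eigenvalues of $J$ give $-2/\tau\le Z\le2$. In Lemma 5 with $r=s+1$ and $z=\tau+s$, every numerator and denominator in the product is at least $\tau-1$. Hence $h^S_b<1$, and **changing $\lambda$ or $\mu$ by $O(1)$ boxes changes $h_b^S$ by $O(1/\tau)$.**

Suppose that $\mu$ is long, and put
$$\ell=\lambda_{s+1},\qquad w=\prod_{i\le s}\frac{\mu_i(\mu_i+d)}{\lambda_i(\lambda_i+d)},\qquad\gamma=\frac{T\tau}\Lambda\le\frac\eta{C_2}.$$
Lemma 5 gives $1-h_b^S\le\tau/(\tau+\ell)$. If also $\ell\le\tau$, then
$$\begin{aligned}1-h_b^S&=\tfrac{\tau}{\tau+\ell}\,w+O(\gamma),&u(\lambda,\mu)&=w+O(\gamma),\\ \pi(\lambda\to\lambda+e_{s+1}|\mu)&=w+O(\gamma),&\pi(\lambda\to\lambda-e_{s+1}|\mu)&=O(\gamma).\end{aligned}\tag{C1}$$
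Indeed, each fraction with $i\le s$ in these quantities comes from a fraction in $w$ by shifting its numerator and denominator, both at least $\Lambda$, by $O(\tau)$. The remaining factors in the two residues are $\frac{d-2-2s+\ell}{d-2-2s+2\ell}$ and $\frac{\ell}{d-2-2s+2\ell}$. For the same reason, changing $\lambda$ by at most $\tau$ boxes changes $w$ by $O(\gamma)$.

Define the high-leverage projection
$$H_b^S=\mathbf 1\big[\lambda^S_{s+1}=0,\ \lambda^{S\setminus b}\text{ long},\ h_b^S\ge\theta/4\big].$$
On its range, $1-u\ge\theta/8$ by (C1). Lemma 6(ii) then gives
$$\sum_{b\in S}H_b^S\le M.\tag{C2}$$

For distinct $a,b\in[K]$, write $h_b=h_b^{[K]}$ and $h_{b|a}=h_b^{[K]\setminus a}$, and likewise for other operators. The observables $h_a$ and $h_{b|a}$ commute, whereas $h_b$ and $h_{b|a}$ need not. The next lemma says that adding a copy does not increase the leverage of another. It also says that adding a copy of low leverage hardly decreases it.

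**Lemma 9.** *On the subspace where $\lambda^{[K]}$ has at most $s+1$ rows, the following products have norm $O(K^{-30})$:*

*(i) $\mathbf 1[h_b\ge y+\eta]\;\mathbf 1[h_{b|a}\le y]$, for every $y$;*

*(ii) $\mathbf 1[h_b\le y-\eta]\;\mathbf 1[h_{b|a}\ge y,\ h_a\le2\theta]$, for $y\le3\theta$.*

*Proof.* Let $v'\perp v_a$ be the vector associated with $b$ in $[K]\setminus a$. Then $\|v'-v_b\|=O(1/K)$. Put $Z_0=\langle v'|Z|v'\rangle=h_b+O(1/K)$ and $Z_1=\langle v_a|Z|v'\rangle$. The operator $J$ for $[K]\setminus a$ is the compression of $J$ to $v_a^\perp$, so block inversion gives
$$h_{b|a}=Z_0+Z_1^\dagger(1-h_a)^{-1}Z_1.\tag{C3}$$
In particular, $h_b\le h_{b|a}+O(1/K)$.

For a reverse bound, let $\xi$ be a unit vector supported on $h_a\le3\theta$. By equivariance and (R2), $Z_1$ changes $\lambda^{[K]\setminus a}$ by one box. So $Z_1\xi$ is supported on $h_a\le4\theta$. Apply Cauchy–Schwarz for the positive form $Z+2/\tau$ to the vectors $Z_1\xi\otimes v_a$ and $\xi\otimes v'$. This gives $\|Z_1\xi\|^2\le5\theta\langle Z_0+2/\tau\rangle_\xi$, and hence
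$$\langle h_{b|a}\rangle_\xi\le(1+6\theta)\langle h_b\rangle_\xi+O(1/\tau).\tag{C4}$$

The operator $h_b$ preserves $\lambda^{[K]}$ and $\lambda^{[K]\setminus\{a,b\}}$. It is a matrix entry of an equivariant operator on $V_\lambda\otimes\mathbb C^d$, so it changes $\lambda^{[K]\setminus a}$ by at most two boxes. Thus $j=\lfloor c_0\eta\tau\rfloor$ applications of $h_b$ change $h_{b|a}$ and $h_a$ by at most $\eta/4$, for a small universal $c_0$.

For (i), we may assume $-2/\tau\le y<1$, since otherwise one projection vanishes. Let $\xi$ be supported on $h_{b|a}\le y$. Its first $j$ iterates under the positive operator $1+h_b$ stay in the subspace $h_{b|a}\le y+\eta/4$. The compression of $1+h_b$ to this subspace has norm at most $1+y+\eta/2$. Therefore
$$\|\mathbf 1[h_b\ge y+\eta]\xi\|\le\Big(\frac{1+y+\eta/2}{1+y+\eta}\Big)^j\|\xi\|=e^{-\Omega(\eta^2\tau)}\|\xi\| .$$
This is small enough when $C_1$ is large.

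For (ii), we may assume $y\ge\eta/2$. Use the same argument with $1-h_b$ and the subspace where $h_{b|a}\ge y-\eta/4$ and $h_a\le3\theta$. There (C4) gives $\langle h_b\rangle\ge y-\eta/4-18\theta^2-O(1/\tau)\ge y-\eta/2$. ∎

### 2. A monotone filter

Let $\chi$ be the continuous function that equals $0$ below $\theta/2$, equals $1$ above $\theta$, and is linear in between. We need an approximation to $\chi(h_b^S)$ that is exactly monotone in $S$.

Adjoin $\tau$ registers $\mathbb C^K$ carrying the defining action of $O(K)$. Let $\widetilde\lambda^S$ be the $O_S$ shape of the enlarged system, and set
$$B_b^S=\langle e_b^{\otimes\tau}|\,\chi\big(1-\widetilde\lambda^S_{s+1}/\tau\big)\,|e_b^{\otimes\tau}\rangle .$$
This operator acts on the copies in $S$ and does not depend on the ambient $K$.

**Lemma 10.** *The operator $B_b^S$ is a function of $\lambda^S$ and $\lambda^{S\setminus b}$. For $b\in S\subseteq S'$, we have $0\le B_b^{S'}\le B_b^S\le1$. Where $\lambda^S_{s+1}=0$ and $\lambda^{S\setminus b}$ is long,*
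$$\chi(h_b^S-\eta)-O(K^{-30})\le B_b^S\le\chi(h_b^S+\eta)+O(K^{-30}).\tag{C5}$$

*Proof.* The operator lies in the algebra generated by $O_S$ and commutes with $O_{S\setminus b}$. The first claim follows because (R1) is multiplicity-free. Monotonicity follows from $\widetilde\lambda^S_{s+1}\le\widetilde\lambda^{S'}_{s+1}$.

For (C5), adjoin the registers one at a time and measure the $O_S$ shape after each. These measurements commute, and the $O_{S\setminus b}$ shape $\mu$ never changes. The vector $e_b$ is $\sqrt{1-1/|S|}\,v_b$ plus an invariant vector. At each step, the shape therefore stays fixed with probability $1/|S|$ and otherwise moves according to $\pi(\cdot\to\cdot|\mu)$.

By (C1), each increment of row $s+1$ has conditional mean $1-h_b^S+O(\gamma)$, where $h_b^S$ is the initial leverage. Azuma's inequality gives $|1-\widetilde\lambda^S_{s+1}/\tau-h_b^S|\le\eta$, except with probability $2e^{-\Omega(\eta^2\tau)}$. ∎

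### 3. Approximate log-convexity

Write $Q^S=\mathbf 1[\lambda^S_{s+1}=0]$ and $p_K=p_s(K)$. Let $\sigma_K$ be the probability that $\lambda^{[K]}$ has at most $s$ rows but is not long. For $K_0\le K\le 2K_0$, define
$$\beta_K=\operatorname{Tr}\big[\rho^{\otimes K}Q^{[K]}B_1^{[K]}\big],\qquad y_K=1-\frac{p_K-2\beta_K}{p_{K-1}} .$$
Thus $y_K$ is the conditional probability of rejecting the $K$th copy, plus a correction for the filter.

**Proposition 11.** *If $K_0<K\le2K_0$ and $\sigma_{K-2}\le K^{-60}p_{K-1}$, then*
$$y_K\le y_{K-1}+O\Big(\frac{T\theta\,y_K}{K}+\frac{M^2}{K^2}\Big).$$

*Proof.* Put $\Psi=\psi^{\otimes K}/\sqrt{p_{K-1}}$ and $Q=Q^{[K]}$. Let $R_b=Q^{[K]\setminus b}-Q$, which is a projection. Then $\|Q^{[K]\setminus b}\Psi\|=1$ and
$$x:=\|R_b\Psi\|^2=1-p_K/p_{K-1}\le y_K.$$
The part of $Q^{[K]\setminus b}\Psi$ on which $\lambda^{[K]\setminus\{a,b\}}$ is not long has norm at most $K^{-30}$. We discard this part whenever we use (C5).

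**Step 1: Cauchy–Schwarz.** Let $Y_b=Q^{[K]\setminus a}(1-B_{b|a})$, and define $Y_a$ symmetrically. The Hermitian operator $\bar Y=\langle\psi|_bY_b|\psi\rangle_b$ acts on the other $K-2$ copies and is supported on $Q^{[K]\setminus\{a,b\}}$. Hence
$$\langle Y_aY_b\rangle_\Psi=\frac{\|\bar Y\psi^{\otimes(K-2)}\|^2}{p_{K-1}}\ge\frac{(p_{K-1}-\beta_{K-1})^2}{p_{K-1}p_{K-2}}\ge1-y_{K-1}.\tag{C6}$$
Since $Q$ commutes with all the operators involved, the left side equals $I_{\rm acc}+I_{\rm rej}$, where
$$I_{\rm acc}=\operatorname{Re}\langle(1-B_{a|b})(1-B_{b|a})\rangle_{Q\Psi},$$
$$I_{\rm rej}=\operatorname{Re}\big\langle(1-B_{a|b})R_b\Psi\,\big|\,(1-B_{b|a})R_a\Psi\big\rangle .$$

**Step 2: the accepted part.** Expectations in this step are taken in $Q\Psi$. Put $D_b=B_{b|a}-B_b$ and $D_a=B_{a|b}-B_a$. Both lie between $0$ and $1$ by Lemma 10. Therefore
$$2\operatorname{Re}D_aD_b\le D_a+D_b,\qquad2\operatorname{Re}B_aD_b\le D_b+B_aB_{b|a}B_a .$$
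Expand $I_{\rm acc}$ and use these bounds, together with the symmetry between $a$ and $b$. The terms linear in $D_a,D_b$ cancel, leaving
$$I_{\rm acc}\le\langle1-2B_b\rangle+\operatorname{Re}\langle B_aB_b\rangle+\langle B_aB_{b|a}B_a\rangle .$$

The first term is $1-y_K$. By (C5), $B_bQ\Psi=B_bH_bQ\Psi+O(K^{-30})$. So (C2) and permutation symmetry give
$$K(K-1)\operatorname{Re}\langle B_aB_b\rangle\le\Big\|\sum_bB_bQ\Psi\Big\|^2=O(M^2).$$
In the last term the operators commute, so it is at most $\langle H_aH_{b|a}\rangle+O(K^{-30})$. Averaging over $b$ and then over $a$, (C2) bounds this by $O(M^2/K^2)$. We obtain
$$I_{\rm acc}\le1-y_K+O(M^2/K^2).\tag{C7}$$

**Step 3: low-leverage rejections are almost orthogonal.** Let
$$P_b=R_b\,\mathbf 1\big[\lambda^{[K]\setminus b}\text{ long},\ h_b\le2\theta\big].$$
On its range, $1\le\ell\le\tau$ and $h_b\ge0$, because $1-h_b\le\tau/(\tau+\ell)$. Then (C1) gives $\pi(\lambda-e_{s+1}\to\lambda|\mu^b)\ge1-3\theta$. By Lemma 6(i),
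$$\sum_bP_b\le1+4\theta .\tag{C8}$$
Two consequences will be used. First, $\|P_aP_b\|\le4\theta$. Second, if $\zeta\in\operatorname{ran}P_a$ is invariant under the permutations fixing $a$, then
$$\|P_b\zeta\|^2\le4\theta\|\zeta\|^2/(K-1).\tag{C9}$$

By (C5), the right vector in $I_{\rm rej}$ is supported on $h_{b|a}\le\theta+\eta$, up to $O(K^{-30})$. By Lemma 9(i), it is then supported on $h_b\le2\theta$ to the same accuracy. We may therefore replace $R_b$ by $P_b$, and in the same way $R_a$ by $P_a$:
$$I_{\rm rej}=\operatorname{Re}\big\langle(1-B_{a|b})P_b\Psi\,\big|\,(1-B_{b|a})P_a\Psi\big\rangle+O(K^{-30}).\tag{C10}$$

**Step 4: moving the filters.** To apply (C8), each vector in (C10) should depend on only one of the two indices. For $0\le j\le2\theta/\eta$, let $X_j=\mathbf 1[j\eta\le h_a<(j+1)\eta]$. Put $f_a=\sum_j(1-\chi(j\eta))X_j$, and define $f_b$ in the same way.

Let $\xi=g(h_b)P_b\Psi$ with $|g|\le1$, and let $\zeta\in\operatorname{ran}P_a$ with $\|\zeta\|\le1$. We claim that
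$$\big|\langle(1-B_{a|b})\xi|\zeta\rangle-\langle\xi|f_a\zeta\rangle\big|\le O(\theta)\sqrt{\frac{Mx}K}\Big(\sum_j\|P_bX_j\zeta\|^2\Big)^{1/2}+O(K^{-20}).\tag{C11}$$

The difference equals $\sum_j\langle(\chi(j\eta)-B_{a|b})\xi|X_j\zeta\rangle$. Apply both parts of Lemma 9 with $a$ and $b$ exchanged. They allow us to insert
$$X_j'=\mathbf 1[(j-1)\eta<h_{a|b}<(j+2)\eta]$$
in front of $\xi$, at a cost of $O(K^{-30})$ per term. On the range of $X'_j$, (C5) bounds $|\chi(j\eta)-B_{a|b}|$ by $O(\eta/\theta)=O(\theta)$. It bounds it by $O(K^{-30})$ if also $h_{a|b}<\theta/4$.

The $j$th left vector thus lies in $\operatorname{ran}P_b$ and has norm at most $O(\theta)\|X_j'H_{a|b}\xi\|+O(K^{-30})$. Moreover $\sum_jX_j'\le3$, and (C2) with symmetry in $a$ gives $\|H_{a|b}\xi\|^2\le Mx/(K-1)$. Cauchy–Schwarz in $j$ proves (C11).

Apply (C11) first with $\xi=P_b\Psi$ and $\zeta=(1-B_{b|a})P_a\Psi$. Using (C9) for $X_jP_a\Psi$, and $\|P_bP_a\|\le4\theta$ for the other part of $\zeta$, we find
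$$\sum_j\|P_bX_j\zeta\|^2\le O(\theta x/K)+O(\theta^2)\|B_{b|a}P_a\Psi\|^2=O(T\theta x/K+K^{-60}).$$
The last step uses (C5) and (C2). The error in (C11) is therefore $O(T\theta x/K+K^{-20})$.

Since $f_a$ commutes with $B_{b|a}$, we can apply (C11) again with $a$ and $b$ exchanged, taking $\xi=f_aP_a\Psi$ and $\zeta=P_b\Psi$. By (C9), the error satisfies the same bound. With $\zeta_b=f_bP_b\Psi$, we get
$$I_{\rm rej}=\operatorname{Re}\langle\zeta_a|\zeta_b\rangle+O(T\theta x/K+K^{-20}).$$
Finally, symmetry and (C8) give
$$K(K-1)\operatorname{Re}\langle\zeta_a|\zeta_b\rangle=\Big\|\sum_b\zeta_b\Big\|^2-\sum_b\|\zeta_b\|^2\le4\theta Kx .$$
So $I_{\rm rej}\le O(T\theta x/K+K^{-20})$. Combining this with (C6) and (C7) proves the proposition. ∎

### 4. Proof of Theorem 3

Put $\alpha=\varepsilon^2$, so that $F_t(\rho)<e^{-\alpha}$. The hypothesis on $N$ gives $\alpha N\ge C'T^8\log^2N$, where $C'$ can be made arbitrarily large by increasing $C$. Suppose, for a contradiction, that $p_t(N)>e^{-\alpha N/2}$.

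**Choosing the scale.** For $0\le s\le t$ and $K\ge1$, define
$$E(K)=\frac{\alpha N}{4T}\Big(\frac KN\Big)^{7/8},\qquad\Gamma(s,K)=\log p_s(K)+\alpha K-(T+s)E(K).$$
Then $\Gamma(t,N)>0$. By Proposition 8 and $p_s\le p_t$, we have $\Gamma(s,K)\to-\infty$ as $K\to\infty$. So $\Gamma$ attains a positive maximum at some pair $(s,K_0)$.

Write $\kappa=K_0/N$ and $E_0=E(K_0)$. Positivity gives $TE_0<\alpha K_0$, that is, $\kappa^{-1/8}<4$. Use the parameters of this appendix with $\theta=c\,\kappa^{-1/8}/T$, where $c$ is a small universal constant fixed below. Then
$$\Lambda\log K_0+M^2=O\big(c^{-6}T^7\kappa^{3/4}\log^2(\kappa N)\big),\qquad E_0\ge\tfrac{C'}4T^7\kappa^{7/8}\log^2N .$$
Since $\kappa>4^{-8}$, choosing $C'$ large in terms of $c$ gives
$$\Lambda\log K_0+M^2\le cE_0,\qquad T\theta\alpha K_0=4cTE_0 .\tag{C12}$$
In particular $K_0\ge10\Lambda$, because $E_0\le K_0$.

**Short rows are rare.** Suppose that $K\in[K_0,2K_0]$ satisfies
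$$\Gamma(s,K)\ge\Gamma(s,K_0)-E_0/2.\tag{C13}$$
For $s\ge1$, combine Lemma 7 with $\Gamma(s-1,K-1-\Lambda)\le\Gamma(s,K_0)$. This gives
$$\sigma_{K-1}/p_K\le\exp\big(\Lambda\log K+\alpha(\Lambda+1)-E_0/2\big)\le(K+1)^{-60}.$$
For $s=0$ we have $\sigma_{K-1}=0$. Thus, for $K<2K_0$, condition (C13) at $K$ lets us apply Proposition 11 at $K+1$.

**Exceeding the maximum.** Let $\alpha'=\alpha-(T+s)\big(E(K_0)-E(K_0-1)\big)$. Maximality gives $p_{K_0}/p_{K_0-1}\ge e^{-\alpha'}$, and hence $0\le\alpha'\le\alpha$.

Condition (C13) holds at $K_0$. So (C2) and (C5) give $\beta_{K_0}=O(M/K_0)\,p_{K_0}$, and therefore
$$y_{K_0}\le1-e^{-\alpha'}+O(M/K_0).$$

Let $K=K_0+\Delta\le2K_0$, and suppose that (C13) holds at $K_0,\dots,K-1$. Since $T\theta\le4c$ is small, iterating Proposition 11 gives
$$1-\frac{p_K}{p_{K-1}}\le y_K\le1-e^{-\alpha'}+O\Big(\frac{T\theta\alpha\Delta+M^2}{K_0}\Big).$$
The error term is $O(c)$, and $e^{-\alpha'}\ge1/e$. Taking logarithms and summing these bounds yields
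$$\log p_K\ge\log p_{K_0}-\alpha'\Delta-O\big(T\theta\alpha\Delta^2/K_0+M^2\big).$$

The function $E$ is concave, with $-E''\ge E_0/(25K_0^2)$ on $[K_0,2K_0]$. Using (C12), we conclude that
$$\Gamma(s,K)-\Gamma(s,K_0)\ge\Big(\frac1{50}-O(c)\Big)\frac{\Delta^2}{K_0^2}\,TE_0-O(c)E_0 .$$
The implied constants do not depend on $c$. For small $c$, this proves (C13) at $K$, so the induction continues up to $\Delta=K_0$. At that point the right side is positive, which contradicts maximality. ∎

## Appendix D: Proof of the lower bound

Let $P$ project onto the one-photon subspace. Put $x=2\varepsilon^2$ and
$$\rho=(1-x)|0\rangle\langle0|+xP/n .$$

We first check $(H_B)$. The thermal state $(1-q)^nq^{\hat N}$ has covariance matrix $\nu\mathbb 1$, with $\nu=(1+q)/(1-q)$. After any Gaussian unitary, its marginal on $n-t$ modes has covariance equal to $\nu$ times a valid covariance matrix. The symplectic eigenvalues of this Gaussian marginal are thus at least $\nu$, so its largest eigenvalue is at most $(1-q)^{n-t}$. Hence
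$$q\operatorname{Tr}[\Pi_UP]\le\operatorname{Tr}[\Pi_Uq^{\hat N}]\le(1-q)^{-t}.$$
Taking $q=1/(t+2)$ gives $\operatorname{Tr}[\Pi_UP]\le e(t+2)\le n/2$. Therefore $F_t(\rho)\le1-x/2=1-\varepsilon^2$.

The rest follows the rank-testing argument of [8]. The state $\rho^{\otimes N}$ is a mixture in which $j\sim\mathrm{Bin}(N,x)$ copies hold one photon each, jointly maximally mixed on $(\mathbb C^n)^{\otimes j}$. A perfectly complete test accepts the span of the spaces $V^{\otimes j}$ with $\dim V=t$. This span is the sum of the Schur–Weyl components with at most $t$ rows.

By the Robinson–Schensted–Knuth correspondence, the remaining weight is the probability that a uniform word in $[n]^j$ has a strictly decreasing subsequence of length $T$. That probability is at most $\binom jT/T!$. Averaging over $j$ bounds the rejection probability by
$$\frac{(Nx)^T}{(T!)^2}\le\Big(\frac{2e^2N\varepsilon^2}{T^2}\Big)^T,$$
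which proves Theorem 4. ∎
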